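\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Bh}{\mathcal{B}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\Kl}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\oo}{\mathrm{o}}

\title{\LARGE \bf Well-conditioned open-loop experiments for direct\\ model-reference control under measurement noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to collect well-conditioned data from any unknown discrete-time linear time-invariant plant, stable or not, provided that it can be restarted from rest and that only its output is noisy. Each experiment is run in open loop and is computed from the previous records. The shifts of the final trajectories span all trajectories from rest over a given horizon. Their condition number is one without noise and, with high probability, at most three when Gaussian noise is averaged. The energy of each experiment is bounded independently of the horizon. Given bounds on the robust stability margin and on the decay of the normalized coprime factors, the same data yield a stabilizing dynamic controller that matches a stable reference model of any order nearly optimally. For square plants and at high accuracy, the total energy is minimax optimal up to logarithmic factors. Open-loop inputs fixed in advance can require exponentially more energy.
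\end{abstract}

\section{Introduction}

Direct model-reference methods compute from measured data a controller that gives the closed loop a prescribed response \cite{vrft,heusden}. Building on \cite{willems,formulas}, Breschi, De Persis, Formentin and Tesi \cite{source} obtained a design of this kind that guarantees stability with finitely many noisy state measurements. As in \cite{lqr}, the noise is reduced by repeating an experiment and averaging. The conditions that given data must satisfy for model matching were later characterized in \cite{wang}.

The guarantee in \cite{source} rests on a \emph{signal-to-noise} condition on the data matrices. When the plant is unstable, the data are collected with a stabilizing controller, which must therefore be known beforehand. Moreover, the whole state is measured and the reference model has the order of the plant. This leaves a basic question open: can one generate data with a good signal-to-noise ratio in every direction, without large signals, when nothing is known about the plant?

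Persistency of excitation only ensures that the data have the right span \cite{willems}, and its quantitative version involves constants that depend on the plant \cite{coulson}. Online designs enforce a rank condition \cite{online} or a prescribed excitation level \cite{wanglu}, and bounded-input experiments for robust state feedback are studied in \cite{peregudin}. Order-free $\mathcal H_\infty$ error rates are available for stable plants \cite{tu}. Unstable plants can be learned in closed loop if a stabilizing controller is given \cite{tawaha}, or in open loop if the output is allowed to diverge \cite{tse,zhengli,zhang}. The closest of these works is \cite{zhang}, which uses our noise and restart model. Under a small-gain assumption, it stabilizes with a number of samples independent of the order, but the output grows exponentially along each experiment. Without restarts, an exponential transient is unavoidable in the worst case \cite{chenhazan}.

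In this work we answer the question affirmatively, for plants that can be restarted from rest and, as in \cite{source}, are affected by measurement noise only. For every such plant, with $m$ inputs and $p$ outputs, a sequence of \emph{open-loop} experiments produces $m+p$ trajectories whose shifts form a tight frame of the finite-horizon behavior, exactly without noise and approximately with small or averaged noise. The conditioning and the estimation error do not depend on the order, the poles or the controllability of the plant. The only plant constant that appears bounds the last sample of an experiment, and it need not be known. Given bounds on the stability margin and on the decay of the coprime factors, we then obtain a stabilizing dynamic controller that is nearly optimal for a stable reference model of any order, whether or not it can be matched exactly. We prove lower bounds that match the required energy up to logarithmic factors, for square plants and at high accuracy. We also show that any open-loop design fixed in advance needs exponentially more energy on some plants.

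The noise-free algebra is classical. It is a Schur-type recursion \cite{bruckstein}, or an orthogonal form of the order-basis algorithm of \cite{beckermann}. Our contribution is to let the plant evaluate the residuals of this recursion, and to prove that measurement errors then add up without being amplified by the dynamics. Errors are measured in the finite-horizon gap, in the spirit of \cite{padoan}, and the design uses standard facts on coprime factors \cite{vidyasagar,glover,georgiou}.

Section~\ref{sec:setting} states the problems. Section~\ref{sec:data} presents the experiments and Section~\ref{sec:matching} the controller. Gaussian noise is treated in Section~\ref{sec:noise}, and the lower bounds in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes the paper.

\section{Setting and problem formulation}\label{sec:setting}

Consider the plant
\begin{equation}\label{eq:plant}
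\mathcal P:\quad\begin{cases}
x(t+1)=Ax(t)+Bu(t),\quad x(0)=0,\\
y^\oo(t)=Cx(t),\quad y(t)=y^\oo(t)+v(t),
\end{cases}
\end{equation}
with $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and measurement noise $v$. The matrices and the order $n$ are unknown. We set $q=m+p$ and call $w=(u;y^\oo)$ a \emph{trajectory}. An \emph{experiment} is a finite run of \eqref{eq:plant}, and its \emph{energy} is $\|w\|^2=\sum_t|w(t)|^2$.

Let $\gamma$ be the smallest constant such that all trajectories satisfy
\begin{equation}\label{eq:growth}
|y^\oo(t)|^2\le\gamma^2\textstyle\sum_{s<t}|w(s)|^2 .
\end{equation}
It is finite by the Cayley--Hamilton theorem, and $\gamma\le\|[A~B]\|$ when $C=I$.

Signals and filters are written as power series in the \emph{unit delay} $z$, so that $y^\oo=Gu$ with $G=\sum_{k\ge1}CA^{k-1}Bz^k$. For a series $X$, we denote by $[X]_k$ its $k$-th coefficient and set $X^\sim(z)=X(1/z)'$. If $X$ has $q$ rows, $X^u$ and $X^y$ are its first $m$ and last $p$ rows. The real rational matrices without poles in $|z|\le1$ form the set $\RH$, and $\|X\|_\infty$ is the largest spectral norm on $|z|=1$. The square-summable series form $\mathcal H_2$. The letter $c$ and the symbol $O(\cdot)$ refer to positive absolute constants.

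Fix a horizon $T\ge2$. Signals on $[0,T-1]$ are identified with vectors, ordered by time, and with polynomials of degree less than $T$. Let $\Tp(X)$ be the block lower-triangular Toeplitz matrix with first block column $[X]_0,\dots,[X]_{T-1}$. Then $\Tp(XY)=\Tp(X)\Tp(Y)$, and $\|\Tp(X)\|\le\|X\|_\infty$ for $X\in\RH$. The \emph{behavior}
\[
\Bh=\ker\Tp([G~~{-I}])\subset\mathbb R^{qT}
\]
is the $mT$-dimensional space of trajectories on $[0,T-1]$. We denote its orthogonal projector by $\Pi$.

\begin{problem}[Experiment design]\label{pb:design}
Without knowing $\mathcal P$, and using open-loop experiments of bounded energy, find trajectories whose shifts form a well-conditioned spanning set of $\Bh$, and estimate $\Pi$. \hfill$\square$
\end{problem}

The reference model is any $M\in\RH$ with $p$ rows. We consider causal finite-dimensional controllers
\begin{equation}\label{eq:controller}
u=K_y(z)y+K_r(z)r ,
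\end{equation}
and denote by $\Phi$ the closed-loop map from $r$ to $w$. For an effort bound $\Lambda>0$, let $J_\star(M,\Lambda)$ be the infimum of $\|\Phi^y-M\|_\infty$ over the internally stabilizing controllers with $\|\Phi\|_\infty\le\Lambda$. This is the best mismatch attainable when $\mathcal P$ is known.

\begin{problem}[Near-optimal matching]\label{pb:matching}
Given $M$, $\Lambda$ and $\varepsilon\in(0,1]$, find from data an internally stabilizing controller such that
\begin{equation}\label{eq:goal}
\begin{aligned}
\|\Phi^y-M\|_\infty&\le J_\star(M,\Lambda)+\varepsilon\Lambda,\\
\|\Phi\|_\infty&\le(1+\varepsilon)\Lambda .
\end{aligned}
\end{equation}
\hfill$\square$
\end{problem}

\section{Data-based description of the plant}\label{sec:data}

Choose an amplitude $\eta>0$ and two numbers of repetitions $N_1,N_2$. We update a $q\times q$ polynomial matrix $W_t=[a_t~~b_t]$, where $a_t$ has $m$ columns, together with a $p\times p$ matrix $R_t$. Set
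\[
W_1=\mathrm{diag}(I_m,-zI_p),\quad R_1=I_p,\quad \Sigma=\mathrm{diag}(I_m,zI_p).
\]
For $t=1,\dots,T-1$, proceed as follows.
\begin{enumerate}
\item Apply each column of $\eta a_t^u$ as an input, $N_1$ times, and stop each run upon recording $y(t)$. The averaged records, divided by $\eta$, are the columns of $\Delta_t\in\mathbb R^{p\times m}$.
\item Find an orthogonal matrix $O_t$ such that
\begin{equation}\label{eq:rotation}
[\Delta_t~~R_t]\,O_t=[0~~R_{t+1}],
\end{equation}
and set $W_{t+1}=W_tO_t\Sigma$.
\end{enumerate}
Finally, apply each of the $q$ columns of $\eta W_T^u$ on $[0,T-1]$, $N_2$ times. The averaged input-output records, divided by $\eta$, are the columns of a polynomial matrix $\bar W$. Let $W^\oo$ collect the noise-free responses to the same inputs, scaled in the same way. The data matrices are
\[
\bar D=\Tp(\bar W),\qquad D^\oo=\Tp(W^\oo).
\]

By induction, $W_t$ is unitary on $|z|=1$, $\deg a_t\le t-1$, $\deg b_t\le t$ and $b_t(0)=0$. Let $\nu_t=\Delta_t-[Ga_t^u]_t$ be the measurement error at step $t$, and define the polynomial
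\begin{equation}\label{eq:H}
H_t=\sum_{s=1}^{t-1}\nu_s\,z^sa_s^\sim .
\end{equation}
Each error enters \eqref{eq:H} through a factor of unit norm. The next result shows that the noisy recursion is exact for the plant equation perturbed by $H_t$.

\begin{proposition}[Backward error]\label{prop:backward}
For every plant, every noise sequence and $1\le t\le T$,
\begin{equation}\label{eq:backward}
\begin{bmatrix}W_t^u\\ GW_t^u\end{bmatrix}\equiv
\left(I-\begin{bmatrix}0\\H_t\end{bmatrix}\right)W_t \pmod{z^t}.
\end{equation}
\end{proposition}

\begin{proof}
Since $a_t^\sim W_t=[I~~0]$, we have
\begin{equation}\label{eq:HW}
H_{t+1}W_{t+1}=\big(H_tW_t+z^t[\nu_t~~0]\big)O_t\Sigma .
\end{equation}
By induction, $\deg H_ta_t\le t-1$ and $\deg H_tb_t\le t$. Let $E_t=[G~~{-I}]+H_t$. We claim that
\begin{equation}\label{eq:invariant}
\begin{aligned}
E_ta_t&\equiv0\pmod{z^t},\\
E_tb_t&\equiv z^tR_t\pmod{z^{t+1}}.
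\end{aligned}
\end{equation}
This holds for $t=1$, because $E_1W_1=[G~~zI]$. Suppose it holds for $t$. Both $a_t^y$ and $H_ta_t$ have degree less than $t$, so $[E_ta_t]_t=[Ga_t^u]_t=\Delta_t-\nu_t$. Therefore
\[
E_tW_t+z^t[\nu_t~~0]\equiv z^t[\Delta_t~~R_t]\pmod{z^{t+1}}.
\]
Multiply on the right by $O_t\Sigma$. By \eqref{eq:HW}, the left-hand side becomes $E_{t+1}W_{t+1}$. By \eqref{eq:rotation}, we obtain \eqref{eq:invariant} for $t+1$, since the factor $z$ in $\Sigma$ also raises the modulus in the last $p$ columns. Thus $E_tW_t\equiv0$ modulo $z^t$ for all $t$, which is \eqref{eq:backward}.
\end{proof}

\begin{theorem}\label{thm:frame}
Consider any plant \eqref{eq:plant} and any noise sequence, and let $h=\max_{t\le T}\|H_t\|_\infty$. Then:
\begin{enumerate}
\item[(i)] Every experiment has energy at most $(1+\gamma^2)(1+h)^2\eta^2$. The final ones have energy at most $(1+h)^2\eta^2$.
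\item[(ii)] If $h<1$, then
\begin{equation}\label{eq:frame}
(1-h)^2\,\Pi\preceq D^\oo(D^\oo)'\preceq(1+h)^2\,\Pi .
\end{equation}
\item[(iii)] Without noise, $h=0$. If $|v(t)|\le\eta/(2T\sqrt m)$ in all experiments, then $h\le1/2$, even for $N_1=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Each column of the right-hand side of \eqref{eq:backward} has $\mathcal H_2$ norm at most $1+h$. This bounds the final experiments, and those of step $t$ up to time $t-1$. The remaining sample $y^\oo(t)$ is bounded by \eqref{eq:growth}.

(ii) By \eqref{eq:rotation}, $R_{t+1}R_{t+1}'=R_tR_t'+\Delta_t\Delta_t'$, so each $R_t$ is invertible. Let $(O^{11};O^{21})$ be the first $m$ columns of $O_t$. They are independent and $O^{21}=-R_t^{-1}\Delta_tO^{11}$, hence $O^{11}$ is invertible. Since $a_{t+1}(0)=a_t(0)O^{11}$, the matrix $a_T^u(0)$ is invertible. Thus $D^\oo$ contains the invertible submatrix $\Tp(a_T^u)$ of size $mT$. Its columns lie in $\Bh$, so its range is $\Bh$.

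Let $\mathbf W$ denote multiplication by $W_T$ on $\mathcal H_2$. It is an isometry, and its range contains $z^T\mathcal H_2$, because $z^TW_T^{-1}=z^TW_T^\sim$ is a polynomial. The orthogonal projector $\mathbf W\mathbf W^*$ is therefore block diagonal with respect to the splitting into times $t<T$ and $t\ge T$. By causality, its first block is $\Tp(W_T)\Tp(W_T)'$. Hence all nonzero singular values of $\Tp(W_T)$ equal one. By \eqref{eq:backward}, $D^\oo$ is obtained from $\Tp(W_T)$ through left multiplication by a matrix within distance $h$ of the identity. Its nonzero singular values thus lie in $[1-h,1+h]$, which gives \eqref{eq:frame}.

(iii) This follows from $h\le\sum_t\|\nu_t\|$.
\end{proof}

For instance, for the unstable plant $G=z/(1-2z)$ without noise, the first four inputs $a_t^u$ are $1$, $1/\sqrt2$, $(1-z)/2$ and $(2-3z-z^2)/\sqrt{20}$. The last one produces $y^\oo(1),y^\oo(2),y^\oo(3)$ proportional to $2,1,1$. Later input samples cancel the growth started by earlier ones.

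\begin{remark}[Comparison with any other experiment]
Let the columns of $\Omega$ be any trajectories on $[0,T-1]$, possibly designed with full knowledge of $\mathcal P$. If $h\le1/2$, then
\[
\Tp(\Omega)\Tp(\Omega)'\preceq\|\Tp(\Omega)\|^2\,\Pi\preceq4\|\Tp(\Omega)\|^2D^\oo(D^\oo)',
\]
where $\|\Tp(\Omega)\|^2$ is at most $T$ times the total energy of $\Omega$. Up to the order of the columns, the last $k$ block rows of $\Tp(\Omega)$ are the zero-padded Hankel matrix of depth $k$. The comparison thus holds for all depths and in all directions at once. For $C=I$ and $k=1$, it concerns the noise-free version of the input-state matrix in the signal-to-noise condition \cite[Assumption~2]{source}. \hfill$\blacksquare$
\end{remark}

To complete the solution of Problem~\ref{pb:design}, let $\hat\Pi$ be the projector onto the leading $mT$ left singular vectors of $\bar D$. Since $D^\oo$ has rank $mT$, we have $\|(I-\hat\Pi)\bar D\|\le\|\bar D-D^\oo\|$, and so $\|(I-\hat\Pi)D^\oo\|\le2\|\bar D-D^\oo\|$. The projectors $\Pi$ and $\hat\Pi$ have the same rank. For $h\le1/2$, it follows from \eqref{eq:frame} that
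\begin{equation}\label{eq:gap}
\|\hat\Pi-\Pi\|=\|(I-\hat\Pi)\Pi\|\le4\|\bar D-D^\oo\| .
\end{equation}

\section{Data-driven model matching}\label{sec:matching}

Finite records cannot exclude dynamics that appear after time $T$, so a stability guarantee requires prior information. Recall that $G$ has normalized right and left coprime factors $\Nr,\Kl\in\RH$, of sizes $q\times m$ and $p\times q$ \cite{vidyasagar}. They satisfy $G=\Nr^y(\Nr^u)^{-1}$ and
\begin{equation}\label{eq:coprime}
\begin{gathered}
\Nr^\sim\Nr=I,\quad \Kl\Kl^\sim=I,\quad\Kl\Nr=0,\\
\Nr\Nr^\sim+\Kl^\sim\Kl=I .
\end{gathered}
\end{equation}

\begin{assumption}\label{ass:prior}
The plant is stabilizable and detectable. For known $\Gamma,\kappa\ge1$ and $\rho\in(0,1)$, there exists $L_\star\in\RH$ with $L_\star\Nr=I$ and $\|L_\star\|_\infty\le\Gamma$, and
\[
\|[\Nr]_k\|\le\kappa\rho^k,\quad\|[\Kl]_k\|\le\kappa\rho^k,\quad k\ge0 .
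\]
\hfill$\square$
\end{assumption}

Every stabilizable and detectable plant admits such constants. The smallest $\Gamma$ is the inverse of the optimal robust stability margin \cite{glover,georgiou}. No bound on the order is needed, and $L_\star$ is not known.

Given $\varepsilon$, let $T$ be the smallest positive multiple of four such that
\begin{equation}\label{eq:tuning}
\frac{\Gamma\kappa\rho^{T/4}}{1-\rho}\le\delta:=\frac1{200}\min\Big\{\frac\varepsilon\Gamma,\frac1{\Gamma^2\sqrt T}\Big\}.
\end{equation}
Then $T=O\big(\frac1{1-\rho}\log\frac{2\kappa\Gamma}{\varepsilon(1-\rho)}\big)$. The controller is computed from $\hat\Pi$ in four steps.
\begin{enumerate}
\item Let $X$ be the first $m$ columns of $\hat\Pi$. Read $V_0=X(X'X)^{-1/2}$ as a $q\times m$ polynomial.
\item Find a real polynomial $V$ of degree at most $T/4$ with
\[
\|V-V_0\|_\infty\le\tfrac1{20\Gamma},\quad\|(I-\hat\Pi)\Tp(V)\|\le3\delta .
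\]
\item Find $L=[L_u~~L_y]\in\RH$ with $LV=I$ and $\|L\|_\infty\le2\Gamma$.
\item Solve, to within $\varepsilon\Lambda/3$,
\[
\begin{array}{rl}
\underset{Q\in\RH}{\text{minimize}}&\|V^yQ-M\|_\infty\\
\text{subject to}&\|VQ\|_\infty\le(1+\varepsilon/3)\Lambda .
\end{array}
\]
\end{enumerate}
The control law, realized minimally as a single system, is
\begin{equation}\label{eq:law}
L_uu+L_yy=Qr .
\end{equation}
Step 2 is a semidefinite program, and Steps 3 and 4 are convex $\mathcal H_\infty$ problems. Only Step 4 depends on the reference model.

\begin{theorem}\label{thm:matching}
Let Assumption~\ref{ass:prior} hold, let $T$ and $\delta$ be as in \eqref{eq:tuning}, and suppose that $\|\hat\Pi-\Pi\|\le\delta$. Then the four steps are feasible. For every $M$ and $\Lambda$, any controller they return is internally stabilizing and satisfies \eqref{eq:goal}. Its closed-loop gain from $v$ to $w$ is at most $3\Gamma$.
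\end{theorem}

\begin{proof}
Let $\tau=\kappa\rho^{T/4}/(1-\rho)$, so that $\Gamma\tau\le\delta$. For both $\Nr$ and $\Kl$, the norms of the coefficients beyond degree $T/4$ sum to at most $\tau$.

\emph{Step 1.} Since $G(0)=0$, we can write $\Nr(0)=(S';0)$. From $L_\star(0)\Nr(0)=I$, the singular values of $S$ lie in $[1/\Gamma,1]$. Hence $\Bh$ is the range of $\Tp(\Nr)$, and $\Nr L_\star w\equiv w$ modulo $z^T$ for all $w\in\Bh$.

Let $\alpha\in\mathbb R^m$ be a unit vector, and let $e$ be the impulse $(\alpha;0)$ at time zero. The orthogonal projection of $e$ onto $\Nr\mathcal H_2$ is $g=\Nr S\alpha$. Let $g_T\in\Bh$ be its truncation to $[0,T-1]$. For $w\in\Bh$, the identity $\langle e-g,\Nr L_\star w\rangle=0$ gives
\[
\langle e-g_T,w\rangle=\langle g-g_T,\Nr L_\star w\rangle\le\tau\Gamma\|w\| .
\]
Taking $w=\Pi e-g_T$ yields $\|\Pi e-g_T\|\le\delta$. Since $X\alpha=\hat\Pi e$,
\begin{equation}\label{eq:X}
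\|X\alpha-g_T\|\le2\delta,\qquad\|X\alpha-\Nr S\alpha\|\le3\delta .
\end{equation}
In particular $\|X\alpha\|\ge1/\Gamma-3\delta$, so $\|(X'X)^{-1/2}\|\le2\Gamma$.

Set $Z=S(X'X)^{-1/2}$ and $\Nr_1=\Nr Z$. We have $\|V_0\alpha\|=1$, $\|\Nr_1\alpha\|=|Z\alpha|$ and $\|(V_0-\Nr_1)\alpha\|\le6\Gamma\delta\le0.1$. The singular values of $Z$ therefore lie in $[0.9,1.1]$. The first bound in \eqref{eq:X} and the Cauchy--Schwarz inequality give
\[
\|V_0-\Nr_1\|_\infty\le4\Gamma\sqrt T\delta+1.1\tau\le\tfrac1{40\Gamma}.
\]

\emph{Step 2.} The truncation of $\Nr_1$ at degree $T/4$ is feasible, since it is within $1.1\tau$ of $\Nr_1$ and $\|(I-\hat\Pi)\Tp(\Nr_1)\|\le1.1\delta$. Any feasible $V$ satisfies
\begin{equation}\label{eq:Vclose}
\|V-\Nr_1\|_\infty\le\tfrac1{10\Gamma},
\end{equation}
so its singular values on $|z|=1$ lie in $[0.8,1.2]$. As $\Tp(\Kl)\Pi=0$,
\[
\|\Tp(\Kl V)\|\le\|(I-\Pi)\Tp(V)\|\le4.2\delta .
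\]
Let $Y$ be the product of the truncation of $\Kl$ at degree $T/4$ with $V$. Then $\|Y-\Kl V\|_\infty\le1.2\delta$, $\|\Tp(Y)\|\le5.4\delta$ and $\deg Y\le T/2$. The response of $Y$ to a complex sinusoid on $[0,T-1]$ is in steady state over the last $T/2$ samples, so $\|Y\|_\infty\le\sqrt2\|\Tp(Y)\|$. Hence
\begin{equation}\label{eq:KV}
\|\Kl V\|_\infty\le(5.4\sqrt2+1.2)\delta\le9\delta .
\end{equation}

\emph{Step 3.} Let $L_1=Z^{-1}L_\star$. By \eqref{eq:Vclose}, $\|L_1V-I\|_\infty\le1/9$. Thus $(L_1V)^{-1}L_1$ is feasible, with norm at most $5\Gamma/4$.

For any feasible $L$, \eqref{eq:Vclose} gives $\|L\Nr_1-I\|_\infty\le1/5$, so $L\Nr$ is invertible in $\RH$. Evaluating at $z=0$ shows that $L_u(0)$ is invertible, so \eqref{eq:law} is causal. Invertibility of $L\Nr$ is the standard criterion for internal stability \cite{vidyasagar}. The closed loop is
\[
w=\Phi_0(Qr-L_yv),\qquad\Phi_0=\Nr_1(L\Nr_1)^{-1}.
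\]
The matrix $P=\Phi_0L$ satisfies $\|P\|_\infty\le1.1\cdot\frac54\cdot2\Gamma\le3\Gamma$, which bounds the gain from $v$. Moreover, $PV=\Phi_0$ and $P\Nr=\Nr$. By \eqref{eq:coprime},
\[
V-\Phi_0=(I-P)V=(I-P)\Kl^\sim\Kl V ,
\]
and \eqref{eq:KV} gives $\|V-\Phi_0\|_\infty\le36\Gamma\delta$. Since $\|Q\|_\infty\le\|VQ\|_\infty/0.8$, for every $Q\in\RH$ we obtain
\begin{equation}\label{eq:relative}
\|VQ-\Phi_0Q\|_\infty\le\tfrac\varepsilon4\|VQ\|_\infty .
\end{equation}

\emph{Step 4.} For feasible $Q$, the right-hand side of \eqref{eq:relative} is at most $\varepsilon\Lambda/3$. Let $\Phi_1$ be the response of any stabilizing controller with $\|\Phi_1\|_\infty\le\Lambda$. Its columns are trajectories, so $\Phi_1=P\Phi_1=\Phi_0Q_1$ with $Q_1=L\Phi_1$. By \eqref{eq:relative},
\[
\|VQ_1\|_\infty\le\Lambda/(1-\varepsilon/4)\le(1+\varepsilon/3)\Lambda,
\]
so $Q_1$ is feasible. The optimal value is thus at most $J_\star+\varepsilon\Lambda/3$. Adding the tolerance of Step 4 and applying \eqref{eq:relative} to the returned $Q$ proves \eqref{eq:goal}.
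\end{proof}

\section{Noise-aware averaging strategy}\label{sec:noise}

From now on, the noise samples are independent across times and experiments, and Gaussian with zero mean and known covariance $\sigma^2I$, $\sigma>0$. Since $a_s$ is computed before $\nu_s$ is drawn, the sum \eqref{eq:H} is a martingale. We use the following standard estimate.

\begin{lemma}\label{lem:martingale}
Let $\nu_1,\dots,\nu_T$ be random matrices with $p$ rows. Given the past, let $\nu_k$ have independent centered Gaussian entries of variance $s^2$. Let $F_k$ be polynomial matrices with $q$ columns, determined by the past, with $\deg F_k\le T$ and $\|F_k\|_\infty\le1$. With probability at least $1-\beta$,
\[
\max_{t\le T}\Big\|\sum_{k\le t}\nu_kF_k\Big\|_\infty^2\le32Ts^2\Big(9q+\log\frac{7T}\beta\Big).
\]
\end{lemma}

\begin{proof}
Fix $z$ on the unit circle and complex unit vectors $f,g$. Given the past, $\mathrm{Re}\,f^*\nu_kF_k(z)g$ is centered Gaussian with variance at most $s^2$. By the maximal inequality for exponential supermartingales, some partial sum exceeds $a$ with probability at most $e^{-a^2/(2Ts^2)}$.

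Restricting $f,g$ to $1/4$-nets loses a factor of at most two in the norm and leaves at most $9^{2p+2q}\le e^{9q}$ pairs. By Bernstein's inequality for polynomials, restricting $z$ to $7T$ equispaced points loses a factor of at most $(1-\pi/7)^{-1}\le2$. A union bound completes the proof.
\end{proof}

For $\beta,\delta\in(0,1)$, set $\ell=9q+\log(14T/\beta)$ and
\begin{equation}\label{eq:N}
N_1=\Big\lceil\frac{128\,T\ell\sigma^2}{\eta^2}\Big\rceil,\qquad
N_2=\Big\lceil\frac{512\,T\ell\sigma^2}{\eta^2\delta^2}\Big\rceil .
\end{equation}
The number of experiments is $m(T-1)N_1+qN_2$.

\begin{theorem}\label{thm:main}
Run the experiments of Section~\ref{sec:data} with \eqref{eq:N} and any amplitude $0<\eta\le\sigma\sqrt T$.
\begin{enumerate}
\item[(i)] For every plant \eqref{eq:plant}, with probability at least $1-\beta$,
\[
\tfrac14\Pi\preceq D^\oo(D^\oo)'\preceq\tfrac94\Pi,\qquad\|\hat\Pi-\Pi\|\le\delta,
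\]
and every experiment has energy at most $3(1+\gamma^2)\eta^2$. The expected total energy is
\begin{equation}\label{eq:energy1}
O\big(\sigma^2q\ell\,[\,T/\delta^2+(1+\gamma^2)T^2\,]\big).
\end{equation}
\item[(ii)] Let Assumption~\ref{ass:prior} hold, and take $T,\delta$ from \eqref{eq:tuning}. On the same event, \eqref{eq:law} solves Problem~\ref{pb:matching} for all $M$ and $\Lambda$. Moreover, $\gamma\le\Gamma$ and the expected total energy is
\begin{equation}\label{eq:energy2}
O\big(\sigma^2q\ell\,[\,\Gamma^2T/\varepsilon^2+\Gamma^4T^2\,]\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:martingale} to \eqref{eq:H}, with $s^2=\sigma^2/(\eta^2N_1)$. This gives $h\le1/2$ with probability at least $1-\beta/2$. Apply it again to the output rows of $\bar W-W^\oo$, with $F_k=z^{k-1}I$ and $s^2=\sigma^2/(\eta^2N_2)$. This gives $\|\bar D-D^\oo\|\le\delta/4$ with probability at least $1-\beta/2$. The high-probability claims follow from Theorem~\ref{thm:frame} and \eqref{eq:gap}.

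Integrating the tail bound of Lemma~\ref{lem:martingale} gives $\mathbb Eh^2\le(1+1/\ell)/4$, hence $\mathbb E(1+h)^2\le3$. By Theorem~\ref{thm:frame}(i), the expected total energy is at most $3\eta^2[(1+\gamma^2)mTN_1+qN_2]$, which gives \eqref{eq:energy1}.

(ii) The first claim is Theorem~\ref{thm:matching}. A trajectory can be written as $w=\Nr f$ with $f=L_\star w$. Since $\Nr^y(0)=0$, the sample $y^\oo(t)$ depends only on $f(0),\dots,f(t-1)$. By causality,
\[
|y^\oo(t)|^2\le\textstyle\sum_{s<t}|f(s)|^2\le\Gamma^2\sum_{s<t}|w(s)|^2 .
\]
Thus $\gamma\le\Gamma$, and \eqref{eq:energy2} follows from \eqref{eq:tuning} and \eqref{eq:energy1}.
\end{proof}

\begin{remark}[Role of the noise model]
The amplitude $\eta$ can be arbitrarily small, even far below the noise level, at the price of more repetitions. Exact restarts and exact actuation are essential, however. An error in the initial state or in the input is amplified by the unstable modes in any open-loop experiment, and it is not covered by our results. \hfill$\blacksquare$
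\end{remark}

\section{Worst-case examples}\label{sec:examples}

We now compare Theorem~\ref{thm:main} with arbitrary \emph{procedures}. A procedure may be randomized, may use feedback within an experiment, and chooses when to restart and when to stop. Its \emph{cost} $\En$ on a family of plants is the supremum of its expected total energy. It \emph{solves} a task if it succeeds with probability at least $3/4$ on each plant of the family.

The next lemma is used to check Assumption~\ref{ass:prior}.

\begin{lemma}\label{lem:check}
Let $\Nr_0$ and $\Kl_0$ be right and left coprime factors of a stabilizable and detectable plant, not necessarily normalized. Suppose that they are analytic with norm at most $k_0\ge1$ on $|z|\le1+\mu$, where $0<\mu\le1$, and that their singular values on $|z|=1$ are at least $1/k_0$. Then Assumption~\ref{ass:prior} holds with
\[
\kappa=2k_0^4,\quad\rho^{-1}=1+\mu/(4k_0^4),\quad\Gamma=k_0\|L_0\|_\infty,
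\]
where $L_0\in\RH$ is any left inverse of $\Nr_0$.
\end{lemma}

\begin{proof}
Write $\Nr_0=\Nr U$ with $U,U^{-1}\in\RH$. Then $\|U\|_\infty\le k_0$, and $UL_0$ is a left inverse of $\Nr$. The function $\Psi=\Nr_0^\sim\Nr_0=U^\sim U$ is bounded by $k_0^2$ on $(1+\mu)^{-1}\le|z|\le1+\mu$, and $\Psi\succeq k_0^{-2}I$ on $|z|=1$. By Cauchy's estimate, its derivative is at most $2k_0^2/\mu$ on $1\le|z|\le1/\rho$. On this annulus we thus have $\|\Psi^{-1}\|\le2k_0^2$, so $\Nr=\Nr_0\Psi^{-1}U^\sim$ is bounded by $2k_0^4$. The coefficient bound follows from Cauchy's estimate. Transposition gives the same bound for $\Kl$.
\end{proof}

\subsection{Optimality of the energy}

Call a $p\times m$ polynomial $\Theta=\sum_{k=1}^d\Theta_kz^k$ \emph{admissible} if $\|\Theta\|_\infty\le1/4$. We identify it with a point of $\mathbb R^{mpd}$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that:
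\begin{enumerate}
\item[(i)] Consider the plants $G=\Theta$ with $\Theta$ admissible and $d=T-1$. If $\delta^2\le cp/(q+\log T)$, estimating $\Pi$ to within $\delta$ costs
\[
\En\ge c\,\sigma^2mp\,T/\delta^2 .
\]
\item[(ii)] Let $m=p$, $\lambda\ge2$ and $M=zI$, and consider the minimally realized plants
\begin{equation}\label{eq:family}
G_\Theta=\frac{\lambda z}{1-\lambda z}(I+\Theta),\quad\Theta\text{ admissible}.
\end{equation}
They satisfy $J_\star(M,3)=0$ and Assumption~\ref{ass:prior} with $\Gamma=9\lambda$, $\kappa=O(1)$ and $(1-\rho)^{-1}=O(d)$. If $\varepsilon^2\le c/\log(2d)$, finding a stabilizing controller \eqref{eq:controller} with $\|\Phi^y-M\|_\infty\le\varepsilon$ costs
\[
\En\ge c\,\sigma^2m^2\,\Gamma^2d/\varepsilon^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove a common claim. Suppose that $y=(\Theta_0+\Theta)\xi+v$, where $\Theta_0$ is a known matrix and $\xi$ is a known causal function of the input. Suppose that, for each possible answer, the admissible $\Theta$ for which it is correct occupy at most the volume of a ball of radius $\vartheta\sqrt m$. Let a procedure solve the task, with the expected total energy of $\xi$ at most $\En_\xi$ for every admissible $\Theta$. We claim that, for a small absolute constant $c_1$,
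\begin{equation}\label{eq:claim}
\vartheta^2\le\frac{c_1p}{q+\log d}\quad\Longrightarrow\quad\En_\xi\ge\frac{c_1\sigma^2mpd}{\vartheta^2}.
\end{equation}

Give $\Theta$ independent centered Gaussian entries of variance $s^2=1/(512d\ell_0)$, where $\ell_0=9q+\log(56d)$. By Lemma~\ref{lem:martingale}, $\Theta$ is admissible with probability at least $7/8$. Let $E$ be the realized total energy of $\xi$. By Markov's inequality, the event that $\Theta$ is admissible, the answer is correct and $E\le8\En_\xi$ has probability at least $\frac78(\frac34-\frac18)>\frac12$.

The choices of the procedure depend on $\Theta$ only through the records. The posterior of $\Theta$ is therefore Gaussian, with precision $s^{-2}I+\mathcal I$, where $\mathcal I\succeq0$ and $\mathrm{tr}\,\mathcal I\le pdE/\sigma^2$. Set $k=mpd$. By the arithmetic-geometric mean inequality, the posterior density is at most $[(s^{-2}+E/(m\sigma^2))/(2\pi)]^{k/2}$. A ball of radius $\vartheta\sqrt m$ has volume at most $(2\pi e\,m\vartheta^2/k)^{k/2}$. The same event thus has probability at most
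\[
\Big[e\vartheta^2\Big(\frac{512\ell_0}p+\frac{8\En_\xi}{mpd\,\sigma^2}\Big)\Big]^{k/2}.
\]
If \eqref{eq:claim} failed for small $c_1$, the bracket would be at most $1/4$, a contradiction.

(i) Take $\xi=u$. If one estimate is correct for both $\Theta$ and $\tilde\Theta$, their projectors differ by at most $2\delta$. Applying $\Tp([\Theta~~{-I}])$ to the impulse response $(\alpha;\tilde\Theta\alpha)$ gives $\|(\Theta-\tilde\Theta)\alpha\|\le\frac{17}{16}\cdot2\delta|\alpha|$. Summing the squares over a basis of $\mathbb R^m$ shows that \eqref{eq:claim} applies with $\vartheta=3\delta$.

(ii) The plant has the coprime factors
\[
\Nr_0=\begin{bmatrix}(\lambda^{-1}-z)I\\z(I+\Theta)\end{bmatrix},\quad
\Kl_0=[\,z(I+\Theta)~~(z-\lambda^{-1})I\,],
\]
and $L_0=\lambda[I~~(I+\Theta)^{-1}]$ is a left inverse of $\Nr_0$ of norm at most $5\lambda/3$. Since $\|\Theta(z)\|\le e/4$ on $|z|\le1+1/d$, Lemma~\ref{lem:check} applies with $\mu=1/d$ and $k_0=5$. The response $\Phi=\Nr_0(I+\Theta)^{-1}$ is achieved by the stabilizing law $L_0(u;y)=(I+\Theta)^{-1}r$. It has $\Phi^y=M$ and $\|\Phi\|_\infty\le3$, so $J_\star(M,3)=0$.

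Take $\xi=\lambda zu/(1-\lambda z)$. Then $y^\oo=(I+\Theta)\xi$, so we may take $\En_\xi=\frac{16}9\En$. Suppose that one controller is correct for both $\Theta$ and $\tilde\Theta$, with responses $\Phi$ and $\tilde\Phi$. Subtracting the two loop equations gives
\[
\Phi^y-\tilde\Phi^y=\mathcal S\,(\Theta-\tilde\Theta)(I+\tilde\Theta)^{-1}\tilde\Phi^y,
\]
where $\mathcal S=(I-G_\Theta K_y)^{-1}$. For $\varepsilon\le1/2$, the singular values of $(I+\tilde\Theta)^{-1}\tilde\Phi^y$ on $|z|=1$ are at least $2/5$. Hence $\|\mathcal S(\Theta-\tilde\Theta)\|_\infty\le5\varepsilon$.

By internal stability, $\mathcal S$ and $\mathcal SG_\Theta$ belong to $\RH$, which forces $\mathcal S(1/\lambda)=0$. Since $\mathcal S(0)=I$, the function
\[
\mathcal S_1=\mathcal S\,\frac{1-z/\lambda}{1/\lambda-z}\in\RH
\]
satisfies $\mathcal S_1(0)=\lambda I$ and $\|\mathcal S_1(\Theta-\tilde\Theta)\|_\infty\le5\varepsilon$. Now fix $\Theta$ and let $\tilde\Theta$ vary. The linear map from $\Theta-\tilde\Theta$ to the coefficients $1,\dots,d$ of $\mathcal S_1(\Theta-\tilde\Theta)$ is triangular, with all diagonal entries equal to $\lambda$. These coefficients lie in a ball of radius $5\varepsilon\sqrt m$. Thus \eqref{eq:claim} applies with $\vartheta=5\varepsilon/\lambda$.
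\end{proof}

For $m=p$ and $\beta=1/4$, the bound \eqref{eq:energy1} is therefore optimal up to a logarithmic factor when $\delta^2\le c/((1+\gamma^2)T)$. In this regime, an unstable behavior costs essentially no more energy to learn than a stable finite impulse response. Likewise, \eqref{eq:energy2} is optimal up to logarithmic factors on the family \eqref{eq:family} when $\varepsilon^2\le c/(\Gamma^2d)$, jointly in $m$, $\Gamma$, $\rho$, $\varepsilon$ and $\sigma$.

\subsection{Inputs fixed in advance}

Call a procedure \emph{non-adaptive} if its inputs and their lengths are drawn before any measurement. Repeating a persistently exciting open-loop input is an example. Identify $\mathbb R^2$ with $\mathbb C$, and consider the two-input plants with fully measured state
\begin{subequations}\label{eq:hard}
\begin{align}
\xi(t+1)&=\lambda\xi(t)+u(t),\quad\lambda=2e^{j\theta},\label{eq:fast}\\
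x_1(t+1)&=\mathrm{Re}\,u(t),\\
x_{i+1}(t+1)&=x_i(t),\quad 1\le i<d,\\
\zeta(t+1)&=\zeta(t)+\varsigma\,x_d(t),
\end{align}
\end{subequations}
where $\theta\in[0,2\pi)$ and $\varsigma=\pm1$ are unknown. The order is $d+3$.

\begin{theorem}\label{thm:nonadaptive}
The following statements hold.
\begin{enumerate}
\item[(i)] Fix finitely many inputs on $[0,T-1]$, and let $\Omega$ collect the resulting trajectories of \eqref{eq:fast} alone. For some $\theta$, either $\Tp(\Omega)$ does not span $\Bh$, or the ratio of its extreme nonzero singular values is at least $2^{T-4}$.
\item[(ii)] A non-adaptive procedure that solves the task of finding a stabilizing controller \eqref{eq:controller} for the plants \eqref{eq:hard} has cost $\En\ge4^d\sigma^2/8$.
\item[(iii)] The procedure of Theorem~\ref{thm:main} solves this task with $\En/\sigma^2$ bounded by a polynomial in $d$.
\end{enumerate}
\end{theorem}

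\begin{proof}
For a fixed input, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\frac1{2\pi}\int_0^{2\pi}|\xi(t)|^2d\theta=\sum_{k<t}4^{t-1-k}|u(k)|^2=:\chi(t).
\end{equation}

(i) Let $b^2$ be the sum of $|u(0)|^2$ over the inputs. By \eqref{eq:parseval}, applied to the two rows containing $\xi(T-1)$, some $\theta$ gives $\|\Tp(\Omega)\|^2\ge4^{T-2}b^2/2$. Let $e_1$ be the first coordinate vector. The trajectory with $u(0)=1$, $\xi(1)=1$, $u(1)=-\lambda$ and all other samples zero has energy $6$, so $\|\Pi e_1\|\ge1/\sqrt6$. On the other hand, $\|\Tp(\Omega)'e_1\|\le b$. If $\Tp(\Omega)$ spans $\Bh$, its smallest nonzero singular value is thus at most $\sqrt6\,b$. The ratio is at least $2^{T-2}/\sqrt{12}\ge2^{T-4}$.

(ii) For a fixed controller and a fixed $\theta$, let $A_{cl}$ be the closed-loop state matrix. Only the row of $\zeta$ in $I-A_{cl}$ depends on $\varsigma$, and its only nonzero entry is $-\varsigma$. Stability requires $\det(I-A_{cl})>0$, so no controller stabilizes both signs. The two laws of the records must then have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$.

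Consider an experiment on $[0,t_f]$. Since $|\zeta(t)|\le\sum_{k\le t-1-d}|u(k)|$, the Cauchy--Schwarz inequality gives $\zeta(t)^2\le\frac43\,4^{-(t_f-t+d)}\chi(t_f)$. Hence
\[
\textstyle\sum_{t\le t_f}\zeta(t)^2\le\frac{16}9\,4^{-d}\chi(t_f).
\]
Changing $\varsigma$ only changes the sign of $\zeta$, so the divergence is the expected sum of $2\zeta(t)^2/\sigma^2$ over all samples. The inputs do not depend on $\theta$, so \eqref{eq:parseval} bounds the expected sum of $\chi(t_f)$ over the experiments by $\En$. We conclude that $\frac12\le\frac{32}9\,4^{-d}\En/\sigma^2$.

(iii) Let $\psi=\varsigma\zeta+\sum_ix_i-\mathrm{Re}(\lambda\xi)$, and let $F$ be the state feedback $u=-\lambda\xi+\psi/(\lambda-1)$. From any initial state, it gives $\psi(t)=0$ for $t\ge1$, then $\xi(t)=u(t)=0$ for $t\ge2$, and a zero state for $t\ge d+2$. Since $|\lambda-1|\ge1$, the norms of $F$ and of all powers of $A_F=A+BF$ are $O(d)$. With the polynomial $Y=(I-zA_F)^{-1}$, the plant has the coprime factors
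\[
\Nr_0=(I+zFYB;\ zYB),\qquad\Kl_0=[-zB~~~I-zA].
\]
The first has left inverse $[I~~{-F}]$ and the second has right inverse $(FY;Y)$. Lemma~\ref{lem:check} thus applies with $\mu=1/d$ and $k_0$ polynomial in $d$, uniformly in $\theta$ and $\varsigma$. The claim follows from \eqref{eq:energy2} with $\varepsilon=1$ and $\beta=1/4$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

When a linear plant can be restarted from rest and only its output is noisy, adapting the input between open-loop experiments yields data whose conditioning does not depend on the plant. Under Assumption~\ref{ass:prior}, these data give stabilizing and nearly optimal model-reference controllers without an initial controller, state measurements or knowledge of the order. For square plants and at high accuracy, the energy is optimal up to logarithmic factors, whereas inputs fixed in advance can be exponentially worse.

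We have not shown that the terms of order $T^2$ in \eqref{eq:energy1} and \eqref{eq:energy2}, or the $T$ rounds of adaptation, are necessary. Process noise and controllers of prescribed order also remain outside the present analysis.

\end{document}
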